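# Provably Accurate Local Computation with Conditional Gaussian Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a propagation scheme for conditional Gaussian Bayesian networks whose accuracy is guaranteed however ill-conditioned the network may be. Suppose that parameters and evidence are $L$-bit rationals, and that a strong junction tree is given with $n$ cliques, each having a bounded number of continuous variables and of discrete configurations. Then the means and variances of all components of all full marginals are obtained with relative error $2^{-b}$ in $n(L+b)$ bit operations, up to logarithmic factors. The mixture weights have the same relative error, plus an underflow term $2^{-2^b}$. Deterministic relations are allowed, and the cost is polynomial in the two clique bounds.

For networks without discrete variables, the accuracy is maintained while evidence and parameters are changed on line along a walk that visits each clique boundedly often. The intermediate posteriors at the visited cliques are obtained in nearly linear total time, with a factor exponential in the clique size. This covers Kalman filtering in fixed dimension without any stability assumption.

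**Key words:** Bayesian networks, bit complexity, CG distributions, junction trees, Kalman filter, relative accuracy.

## 1 Introduction

Local computation with both discrete and Gaussian variables goes back to Lauritzen (1992). That scheme proved numerically unreliable, and Lauritzen and Jensen (2001) replaced it by one that stores only probabilities, means, regression coefficients and variances. Their scheme admits deterministic linear relations, returns full mixture marginals, and absorbs continuous evidence one observation at a time. Cowell (2005) and Madsen (2008) reorganized the computation, Schoeman *et al.* (2022) gave a calculus of degenerate Gaussian factors, and Agrawal and Dellaert (2026) treat hybrid factor graphs.

To our knowledge none of these schemes comes with a bound on the rounding error. Keeping the stored quantities of moderate size does not provide one. In Example 1 below, a chain with all means and variances in $[0,1]$ requires a working precision proportional to its length. High precision and exact arithmetic then both have quadratic cost.

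Guarantees in neighbouring areas need further assumptions or more time. Error analyses of Kalman filters involve the conditioning and stability of the model (Verhaegen and Van Dooren 1986). The entrywise accurate, almost linear solver of Farfan *et al.* (2025) requires a symmetric diagonally dominant M-matrix and a nonnegative right-hand side. The bounds for general sparse systems in Liu *et al.* (2025) and Kelner (2026) are at least quadratic.

We prove two results for networks with rational data. Theorem 1 computes all full marginals on a strong junction tree, with guaranteed accuracy and exact rank decisions. For bounded cliques its bit cost is nearly linear and involves no condition number. Theorem 2 concerns purely Gaussian networks in which evidence is entered or retracted along a walk in the tree. Here the posterior changes nonlinearly at every step. Nevertheless, if cliques are of bounded size and are visited boundedly often, the total cost remains nearly linear. The results are complexity bounds, and we report no implementation. A restriction such as the strong junction tree is needed, since even approximate inference is NP-hard on polytrees (Lerner and Parr 2001).

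The main idea is to let each clique hold rounded values of a few integer linear combinations of the quantities it represents. When cancellation makes these insufficient, the clique asks its parent for one more value and exchanges one combination for another. We show that the number of exchanges is bounded in terms of the dimension alone.

The gap argument behind this bound is related to those of Frank and Tardos (1987) and Karczmarz *et al.* (2024). Exact computation towards the root followed by decreasing precision away from it is the pattern of scaled remainder trees (Bernstein 2004). Other borrowed devices are credited where they are used.

## 2 CG distributions and evidence

Let $\Delta$ be the set of discrete variables, each with at least two states, and $\Gamma$ the set of continuous variables. The configurations of $U\subseteq\Delta$ form the set $\mathcal I_U$. In a *CG distribution*, the configuration $i\in\mathcal I_\Delta$ has probability $p(i)$, and given $i$ the continuous variables $Y$ have distribution $\mathcal N(\xi(i),\Sigma(i))$. The matrix $\Sigma(i)$ may be singular.

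Evidence consists of values of some discrete variables and a value $y_E^*$ of $Y_E$, where $E\subseteq\Gamma$. Call $i$ *compatible* if $p(i)>0$, $i$ agrees with the discrete evidence, and $\bar y=y^*_E-\xi_E(i)$ is in the range of $\Sigma_{EE}(i)$. Let $r(i)$ be the rank of this matrix and $P(i)$ the product of its nonzero eigenvalues. With $+$ denoting the Moore–Penrose inverse, put

$$Q(i)=\bar y^\top\Sigma_{EE}(i)^+\bar y,\qquad f(i)=(2\pi)^{-r(i)/2}P(i)^{-1/2}\exp\{-Q(i)/2\}. \tag{1}$$

Thus $f(i)$ is the density at $y_E^*$ with respect to Lebesgue measure on the affine support of $Y_E$ given $i$.

The compatible configurations of smallest rank are said to be *retained*. The posterior is

$$p^*(i)\propto p(i)f(i)\ \text{ for retained } i,\qquad p^*(i)=0\ \text{ otherwise}, \tag{2}$$

and its normalizing constant is the *density of the evidence*. Given $i$ and the evidence, $Y$ is Gaussian with

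$$\xi^*=\xi+\Sigma_{\Gamma E}\Sigma_{EE}^+\bar y,\qquad \Sigma^*=\Sigma-\Sigma_{\Gamma E}\Sigma_{EE}^+\Sigma_{E\Gamma}. \tag{3}$$

The preference for low rank is that of Lauritzen and Jensen (2001), in a form that does not depend on the order of the observations; see also Wu *et al.* (2018). It gives a version of the conditional distribution, and therefore agrees with their rule for almost all evidence.

To verify this, fix the discrete evidence and consider the supports of $Y_E$ under the configurations of positive probability that agree with it. For each support $A$, let $A^\circ$ consist of the points of $A$ that lie only in supports containing $A$. The sets $A^\circ$ are disjoint, and $A\setminus A^\circ$ is a finite union of proper affine subspaces of $A$. Hence only configurations with support $A$ give mass to $A^\circ$. These are precisely the configurations retained at points of $A^\circ$, and their densities refer to the same measure. So (2) is Bayes' formula on $A^\circ$.

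## 3 Mixed Bayesian networks and the computational task

We consider a directed acyclic graph in which discrete variables have only discrete parents. Each continuous variable $v$ has, for each configuration of its discrete parents, a regression

$$\mathcal N\bigl(\alpha_v+\beta_v^\top y_{\mathrm{pa}(v)\cap\Gamma},\ \gamma_v\bigr),\qquad \gamma_v\ge0.$$

All probabilities, regression parameters and observed values are rationals whose numerators and denominators have at most $L$ bits.

A rooted junction tree is given, in which every family $\{v\}\cup\mathrm{pa}(v)$ lies in a clique. It is *strong*: whenever a separator contains a continuous variable, all discrete variables of the clique further from the root belong to that separator. We allow repeated cliques and assume, after duplicating cliques if necessary, that no clique has more than three neighbours. Let $w\ge1$ bound the number of continuous variables in a clique, and $q$ the number of its discrete configurations.

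Join two continuous variables if they share a clique, and call the resulting components *blocks*. Let $\Delta_K$ be the set of discrete parents of the block $K$. The cliques meeting $K$ form a subtree, all of whose separators meet $K$. Since the tree is strong, the top clique of this subtree contains $\Delta_K$.

Given the discrete variables, the blocks are independent. Hence $r$ and $Q$ are sums, and $f$ is a product, of terms $r_K(j)$, $Q_K(j)$ and $f_K(j)$ with $j\in\mathcal I_{\Delta_K}$. The full marginal of a variable in $K$ is a Gaussian mixture indexed by $j$. We measure size by

$$N=\sum_{\text{cliques }C}|\mathcal I_{C\cap\Delta}|+\sum_{\text{blocks }K}|K|\,|\mathcal I_{\Delta_K}|,$$

the number of discrete table entries plus the number of mixture components.

A floating-point number $\hat x$, with its exponent stored in binary, gives $x$ *to $b$ bits* if $|\hat x-x|\le2^{-b}|x|$, where $b\ge1$. In particular it shows whether $x$ is zero. We count bit operations on a random access machine, and $\tilde O$ hides factors polylogarithmic in $N$, $L$ and $b$. We use that arithmetic and greatest common divisors of $k$-bit integers, as well as $\pi$, logarithms and exponentials to $k$ bits, cost $k(\log k)^{O(1)}$ operations (Brent and Zimmermann 2010).

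Finally, let $Q_{\min}$ be the least value of $Q(i)$ over retained configurations, and put $\lambda=\log_2(2+Q_{\min})$.

**Theorem 1** *For a network, strong junction tree and evidence as above, a deterministic algorithm decides whether there is a compatible configuration. If there is, it computes the following.*

*(a) For each block $K$ and each $j\in\mathcal I_{\Delta_K}$ under which the evidence in $K$ lies in the support: all $\xi_v^*(j)$ with $v\in K$, and all $\Sigma^*_{uv}(j)$ with $u,v\in K$ in a common clique, to $b$ bits.*

*(b) The density of the evidence to $b$ bits, and the posterior probability $p^*$ of every configuration of every $C\cap\Delta$ and every $\Delta_K$, with error at most $2^{-b}p^*+2^{-2^b}$.*

*(c) The posterior mean $\mu$ and variance $\sigma^2$ of every continuous variable, with errors at most $2^{-b}(|\mu|+\sigma)+2^{-2^b}$ and $2^{-b}\sigma^2+2^{-2^b}$.*

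*Part (a) costs $w^{O(1)}\tilde O(N(L+b))$ bit operations, and the whole computation costs*

$$w^{O(1)}\,\tilde O\bigl(N(L+b)+N\min\{\lambda,\ q^3(L+b)\}\bigr).$$

The second term can be dropped if $q$ is bounded, or if some retained configuration has $Q(i)\le N^{O(1)}$.

For the second result let $\Delta=\emptyset$; equivalently, fix one mixture component. Give each variable a *home* clique containing its family. A *walk of multiplicity $s$* is a sequence of cliques in which consecutive members are equal or adjacent and no clique occurs more than $s$ times. At each step we may enter, change or retract evidence on the variables whose home is the current clique. We may also replace their regression parameters by other $L$-bit rationals.

**Theorem 2** *Let $\Delta=\emptyset$. A deterministic algorithm follows any walk of multiplicity $s$ in a total of $2^{O(w)}s\,\tilde O(N(L+b))$ bit operations. After each step, and before the next is revealed, it decides whether the current evidence is compatible. If so, it returns $r$ exactly, and returns $P$, $Q$ and the posterior means and covariances of the current clique to $b$ bits.*

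The bound on the number of neighbours is no restriction here. Duplicating cliques at most doubles the multiplicity of a walk, since one visit to a clique passes through each copy at most twice.

**Example 1** Let $n\ge4$, $Y_0\sim\mathcal N(0,1)$, and

$$Y_k=(Y_{k-1}+3)/4\quad(1\le k\le n),\qquad Y_k=4Y_{k-1}-3\quad(n<k\le2n).$$

Then $Y_{2n}=Y_0$, and all means and variances lie in $[0,1]$. Rooted at $\{Y_0,Y_1\}$, the scheme of Lauritzen and Jensen passes the means $1-4^{-k}$, $k\le n$, from separator to separator. With at most $n$ significant bits and rounding to nearest, the stored mean has become $1$ by step $n$, and it stays there. The mean of $Y_{2n}$ is then wrong by a full standard deviation. The exact means occupy a number of bits of order $n^2$, whereas Theorem 1 gives all of them to $b$ bits at cost $\tilde O(nb)$. $\square$

## 4 Potentials and their operations

Until Section 6.2 we fix a block $K$ and a configuration of $\Delta_K$. We let $E$ be the set of observed variables in $K$.

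### 4.1 Quadratic potentials

We remove degeneracy by means of a formal parameter $\tau$, much as diffuse priors are treated by Koopman (1997). Each $v\in K$ contributes the affine function $y_v-\alpha_v-\beta_v^\top y_{\mathrm{pa}(v)\cap\Gamma}$, with weight $1/\gamma_v$ if $\gamma_v>0$ and $\tau^{-2}$ otherwise. Each $v\in E$ also contributes $y_v-y_v^*$, with weight $\tau^{-1}$.

We call these functions *rows*. Row $\rho$ has weight $\omega_\rho$ and a row vector of coefficients $a_\rho$, indexed by $\{0\}\cup K$, where $0$ marks the constant term. Put

$$J=\sum_\rho\omega_\rho a_\rho^\top a_\rho,\qquad F(y)=(1,y^\top)J(1,y^\top)^\top .$$

The columns of coefficients indexed by $K$ are linearly independent, because the regression rows form a unit triangular matrix.

For $\tau>0$, the function $\exp(-F/2)$ is proportional to the posterior density in a perturbed network, where zero variances are replaced by $\tau^2$ and observations have noise of variance $\tau$. Its prior covariance is $\Sigma+\tau^2\Sigma'$ with $\Sigma'$ positive semidefinite. The observations have covariance $\Omega=\Sigma_{EE}+\tau I+\tau^2\Sigma'_{EE}$. Completing the square and using the matrix determinant lemma gives

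$$\min F=\bar y^\top\Omega^{-1}\bar y,\qquad \frac{\det J_{KK}}{\prod_\rho\omega_\rho}=\det\Omega=\tau^{|E|-r}P\,(1+O(\tau)). \tag{4}$$

The last equality holds because $\tau^2(\Sigma_{EE}+\tau I)^{-1}=O(\tau)$. Here and below, $O(\tau^k)$ refers to the order at $\tau=0$ of a rational function. The implied constants never enter the computation.

For $x$ in the range of $\Sigma_{EE}$ we have

$$\Omega^{-1}x=(I-\tau^2\Omega^{-1}\Sigma'_{EE})(\Sigma_{EE}+\tau I)^{-1}x\longrightarrow\Sigma_{EE}^+x,$$

since $\|\Omega^{-1}\|\le1/\tau$. The columns of $\Sigma_{EK}$ lie in this range. If $\bar y$ does too, the perturbed posterior moments therefore converge to (3), and $\min F\to Q$. If it does not, then $\min F\to\infty$, as $\Omega\preceq\Sigma_{EE}+2\tau I$ for small $\tau$.

A set $I\subseteq K$ is *interior* to a set $\mathcal R$ of rows if every row with a nonzero coefficient in $I$ belongs to $\mathcal R$. The corresponding *potential* is the Schur complement obtained by eliminating $I$ from

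$$J^{\mathcal R}=\sum_{\rho\in\mathcal R}\omega_\rho a_\rho^\top a_\rho .$$

We add and delete zero rows and columns freely. The sum of two potentials with disjoint sets of rows is again a potential, since the rows of one vanish on the interior set of the other.

### 4.2 Marginals, complements and truncation

Let $\Phi$ be the potential of $(\mathcal R,I)$. Partition its indices into a *head* $H$ and a *tail* $T\ni0$, with $I\cup H$ interior to $\mathcal R$. Define

$$G=\Phi_{HH}^{-1},\qquad B=-G\Phi_{HT},\qquad \Lambda=\Phi_{TT}+\Phi_{TH}B. \tag{5}$$

The *marginal* $\Lambda$ is the potential of $(\mathcal R,I\cup H)$. The *complement* $(B,G)$ gives the regression of the head on the tail, and the residual covariance, in the perturbed posterior.

Write $[X]$ for the Laurent expansion of $X$ with all positive powers of $\tau$ deleted. The next lemma shows that three coefficients of a potential suffice, and that they are short.

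**Lemma 1**

*(a) $B=O(1)$, $G=O(1)$ and $\Lambda=O(\tau^{-2})$.*

*(b) If $\mathcal R$ has $k\ge1$ rows, then the coefficients of $[\Lambda]$, the entries of $B(0)$ and $G(0)$, and the lowest nonzero coefficient of $\det J_{I\cup H,I\cup H}$ are rationals of $O(kwL)$ bits.*

*(c) Let $\tilde\Phi=\Phi+O(\tau)$ be symmetric. Then $\det\tilde\Phi_{HH}=(1+O(\tau))\det\Phi_{HH}$, and using $\tilde\Phi$ in (5) changes $G$, $B$ and $\Lambda$ by $O(\tau)$.*

*Proof.* Put $I'=I\cup H$, and let $A$ consist of the columns of coefficients indexed by $I'$. Then $J_{I'I'}=A^\top\mathrm{diag}(\omega)A$. For $0<\tau\le1$ the weights are bounded away from zero. So $J_{I'I'}^{-1}$ is bounded, and $G$ is a submatrix of it.

Up to sign, each column of $B$ is part of a weighted least squares solution $J_{I'I'}^{-1}A^\top\mathrm{diag}(\omega)x$, with $x$ independent of $\tau$. By Cramer's rule and the Cauchy–Binet formula, this solution is a convex combination of the vectors $A_R^{-1}x_R$, where $R$ runs over the sets of rows for which $A_R$ is square and nonsingular. The coefficients are proportional to $(\det A_R)^2\prod_{\rho\in R}\omega_\rho$; see Ben-Tal and Teboulle (1990). These solutions are thus bounded. Since $J^{\mathcal R}=O(\tau^{-2})$, part (a) follows.

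For (b), scale each row to have integer coefficients and adjust its weight accordingly. The coefficients, and the rational factor in the weight, then have $O(wL)$ bits. Multiply any minor of $J^{\mathcal R}$ by $\tau^{2k}$ and by the denominators of all $k$ weights. By the Cauchy–Binet formula, which has at most $2^k$ terms, and Hadamard's inequality, the result is an integer polynomial with coefficients of $O(kwL)$ bits. Every entry of $G$, $B$ and $\Lambda$ is, up to sign, a ratio of two such polynomials. By (a), only the first three terms of its expansion are involved, and series division gives the bound.

For (c), part (a) gives $\tilde\Phi_{HH}=\Phi_{HH}(\mathrm{Id}+O(\tau))$. This proves the claims about the determinant and $G$. Let $X$ have the identity in its tail rows and $B$ in its head rows. Then $X=O(1)$, $\Phi_{H\cdot}X=0$ and $X^\top\Phi X=\Lambda$. Hence $X'=\tilde\Phi_{H\cdot}X$ is $O(\tau)$, and

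$$\tilde B-B=-\tilde GX'=O(\tau),\qquad \tilde\Lambda=X^\top\tilde\Phi X-X'^\top\tilde GX'=\Lambda+O(\tau).\qquad\square$$

### 4.3 Exchange

Messages sent away from the root will be too long to store exactly, and Example 1 shows that they cannot simply be rounded. We describe the operation that replaces rounding in an abstract form, as it will be used in two different ways.

Consider a rooted tree in which all depths are less than a known number $D$. Write $t^-$ for the parent of $t$, with $t^-=t$ at the root. The root carries an integer vector $z_t$. Every other node carries an integer matrix $M_t$ and represents the vector $z_t=M_tz_{t^-}$. All dimensions are at most $d$. The entries carried by $t$ are less than $2^{h_t}$ in absolute value, where the given integers $h_t\ge1$ satisfy $h_t\le h_{t^-}$.

**Lemma 2** *All coordinates of all $z_t$ can be computed to $b$ bits in*

$$(dD)^{O(1)}\sum_t\tilde O(b+h_{t^-})$$

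*bit operations, the hidden factors being polylogarithmic in $b+h_{\mathrm{root}}$. The nodes may be attached one at a time, each $z_t$ being reported before the next node is known.*

*Proof.* We may take $d$ to be a power of two. With $k_t=D-\mathrm{depth}(t)$, put

$$U_t=(d\,2^{h_t})^{k_t},\qquad R_t=d\,U_t^{\,d},\qquad \eta_t=2^{-b}(2^9R_t^3)^{-k_t}.$$

A *request* to $t$ is an integer row vector $a$ with $\|a\|_1\le U_t$. The reply must give $az_t$ with relative error at most $2^7R_t^3\eta_t$. For any child $c$ of $t$, this error is at most $\eta_c/4$. Moreover, if $a$ is a request to $c$, then $aM_c$ is a request to $t$ with the same answer. The root replies exactly.

Every other node $t$ works with unit roundoff $\eta_t/(4d)$. It stores requests $a_1,a_2,\dots$ that form a basis, together with the values $a_jz_t$ to relative error $\eta_t$. Initially the basis consists of the unit vectors, whose values are requested from the parent. These values, suitably shortened, are the output for $t$.

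Omitting the subscript $t$, the node handles a request $a$ as follows.

1. Solve $a=\sum_jc_ja_j$ exactly. From the stored values compute approximations $\hat u_j$ to $u_j=c_ja_jz$, their floating-point sum $\hat u$, and $\nu=\max_j|\hat u_j|$.
2. If $|\hat u|\ge\nu/(8R^2)$, reply $\hat u$.
3. Otherwise send $aM$ to the parent. Choose $j$ with $|\hat u_j|=\nu$ and *exchange* $a_j$ for $a$. Round and store the value received, and give it as the reply.

In step 3 we have $\nu>0$, so $c_j\ne0$ and the new vectors again form a basis. The usual rounding bounds give

$$|\hat u_j-u_j|\le2\eta|u_j|,\qquad |\hat u-az|\le5d\eta\nu. \tag{6}$$

In step 2 the error is therefore at most $40R^3\eta|\hat u|$. Since $R^3\eta\le2^{-9}$, this is at most $2^7R^3\eta|az|$. By induction on depth, all replies have the required accuracy.

It remains to count the exchanges. When a request is expanded in a basis of requests, each coefficient is at most $U^d$ in absolute value. Indeed, Cramer's rule expresses it as a determinant of at most that size divided by a nonzero integer. In step 3, (6) thus gives

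$$|az|<\frac{\nu}{4R^2}\le\frac{2U^d|a_jz|}{4R^2}<\frac{|a_jz|}{R}. \tag{7}$$

For the analysis only, choose requests $g_1,g_2,\dots$ so that $g_k$ minimizes $|gz|$ among all requests $g$ outside the span of $g_1,\dots,g_{k-1}$. They form a basis, and $|g_kz|$ is nondecreasing in $k$. Define the *level* $\ell(a)$ of a nonzero request as the least $k$ such that $a$ is in the span of $g_1,\dots,g_k$. Minimality and the bound on coefficients yield

$$|g_{\ell(a)}z|\le|az|\le R\,|g_{\ell(a)}z|. \tag{8}$$

If $\ell(a)\ge\ell(a_j)$ held in step 3, then (8) would give $|az|\ge|a_jz|/R$, contrary to (7). So every exchange lowers the sum of the levels of the stored basis. This sum is initially at most $d^2$.

Consequently each node sends at most $d+d^2$ requests to its parent, however many it receives. Both $\log U_t$ and $\log(1/\eta_t)$ are at most $b+(dD)^{O(1)}h_t$. The local work for one request to $t$ is therefore $(dD)^{O(1)}\tilde O(b+h_t)$. Charging it to the sender proves the bound. No step refers to nodes that have not yet been attached. $\square$

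**Example 2** Let $z=(4^n,4^n-1)^\top$ with $n$ very large. Rounded coordinates do not determine $az=1$ for $a=(1,-1)$, so this request causes an exchange. Afterwards the two stored values differ so greatly in size that no request with small coefficients can make them cancel. $\square$

## 5 Initialization

### 5.1 Rearranging the junction tree

We need a tree of small depth. The construction is standard (Bodlaender and Hagerup 1998), and a similar balancing was used for probabilistic networks by Delcher *et al.* (1996). We give it in the form needed here.

Start with a junction tree with $k$ cliques and degrees at most three. A *piece* is a connected set of cliques with at most two outside neighbours, the first piece being the whole tree. In each piece choose a clique $t$ as follows.

- If there is at most one outside neighbour, choose a centroid, that is, a clique whose removal leaves components of at most half the size.
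- Otherwise consider the path through the piece that links the two outside neighbours, and choose its clique nearest to a centroid.

Removing $t$ leaves at most three pieces. The cliques chosen in them become the children of $t$. Let the *bag* $W_t$ be the union of $t$ and the outside neighbours of its piece.

Each new piece has at most half the size of the old one or has just one outside neighbour. Sizes are therefore halved within two levels, and the depth is $O(\log 2k)$. The subtree of $t$ consists of the cliques in its piece. If their number is $n_t$, then

$$\sum_tn_t=O(k\log 2k). \tag{9}$$

The bags have the junction property. For a variable $v$, let $t_0$ be the first chosen clique that contains $v$. Its piece includes all cliques containing $v$. Suppose that $v\in W_t$ and $t\ne t_0$. If $v$ is in the clique $t$, then $t_0$ lies outside the piece of $t$, so $v$ also lies in an outside neighbour of that piece. Thus $v$ lies in an outside neighbour in any case, and every outside neighbour is contained in $W_{t^-}$.

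For a block $K$, take the cliques that meet $K$ and intersect them with $K$. Merge every clique contained in its parent into that parent, which leaves at most $|K|$ cliques. Restore the degree bound by duplication and apply the construction. This gives $O(|K|)$ bags of size at most $3w$, and it is done only once for each block.

Assign the rows of each variable to a node whose original clique contains that variable and its continuous parents. Each node receives at most $2w$ rows.

### 5.2 Collecting exact messages

Let $S_t=W_t\cap W_{t^-}$, except that $S_t=\emptyset$ at the root, and let $H_t=W_t\setminus S_t$. The union $I_t$ of the heads $H_c$ in the subtree of $t$ is interior to the rows assigned in that subtree. Define recursively

$$\Phi_t=\sum_{\rho\text{ at }t}\omega_\rho a_\rho^\top a_\rho+\sum_{c\text{ child of }t}\Lambda_c,\qquad e_t=\det(\Phi_t)_{H_tH_t}\,\frac{\prod_{c\text{ child of }t}e_c}{\prod_{\rho\text{ at }t}\omega_\rho}, \tag{10}$$

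where $G_t$, $B_t$ and $\Lambda_t$ are given by (5) with head $H_t$ and tail $\{0\}\cup S_t$. Then $e_t$ is $\det J_{I_tI_t}$ divided by the product of the weights in the subtree.

The operation COLLECT proceeds from the leaves. At $t$ it forms $[\Phi_t]$ from the matrices $[\Lambda_c]$ and applies (5) to it. By Lemma 1(c), this yields exactly $[\Lambda_t]$, $B_t(0)$, $G_t(0)$ and the lowest term of $e_t$. We reduce all fractions. By Lemma 1(b) they have $O(w^2n_tL)$ bits.

After denominators are cleared, the work at $t$ consists of $O(w^2)$ determinants of order $O(w)$, with entries of degree at most two in $\tau$, followed by short series divisions. A division-free polynomial algorithm for determinants (Berkowitz 1984) does this in $w^{O(1)}\tilde O(n_tL)$ operations. By (9), COLLECT costs $w^{O(1)}\tilde O(|K|L)$.

At the root we have $\Lambda_t=\min F$ and $e_t=\det\Omega$. By Section 4.1, the evidence lies in the support precisely when $[\Lambda_t]$ has no negative powers, and then $[\Lambda_t]=Q$. The lowest term of $e_t$ gives $r$ and $P$ through (4). All these quantities are obtained exactly.

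## 6 Computation of marginals

We now prove the three parts of Theorem 1.

### 6.1 Components of the full marginals

Let $x_t$ list the number $1$ and the entries of $\xi^*$ and $\Sigma^*$ that belong to $W_t$. Write $H=H_t$ and $S=S_t$, and split $B_t(0)=(B_0:B_1)$ into its constant column and the rest. Then

$$\xi_H^*=B_0+B_1\xi_S^*,\qquad \Sigma^*_{HS}=B_1\Sigma^*_{SS},\qquad \Sigma^*_{HH}=G_t(0)+B_1\Sigma^*_{SS}B_1^\top. \tag{11}$$

For the perturbed posterior, the corresponding equations express the regression of $Y_H$ on $Y_S$. They pass to the limit by Section 4.1 and Lemma 1(a).

At the root, (11) gives $x_t$ exactly. Elsewhere it expresses $x_t$ as a linear function of $x_{t^-}$. Multiply each of these linear maps, and the root vector, by a common denominator of its entries. We obtain an instance of Lemma 2 with

$$d=O(w^2),\qquad D=O(\log N),\qquad h_t=w^{O(1)}n_tL,$$

in which $z_t$ is a positive multiple of $x_t$. The multiplier is the first coordinate of $z_t$. We compute $z_t$ to $b+3$ bits and divide by that coordinate.

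Each node has at most three children, so (9) bounds the cost by $w^{O(1)}\tilde O(|K|(L+b))$. Summing over blocks and configurations proves part (a).

### 6.2 Weights

Put $b'=b+\lceil c\log_2(2wNL)\rceil$, where $c$ is a sufficiently large constant. The distribution (2) is the limit, as $\varepsilon\to0$, of the distribution on compatible configurations proportional to

$$p(i)\prod_Kf_K(i_{\Delta_K})\,\varepsilon^{\,r_K(i_{\Delta_K})}.$$

This factorizes over the discrete parts of the cliques. Incompatible entries are set to zero, and the other $f_K(j)$ are evaluated to $b'$ bits from (1).

We propagate as in Lauritzen and Spiegelhalter (1988), keeping only the lowest term in $\varepsilon$ of each entry. On the way to the root, each clique table is divided by its marginal on the separator. A quotient of positive order in $\varepsilon$ is replaced by zero, and so is $0/0$. The resulting tables are the limits of the conditional probability tables. The total at the root is zero if no configuration is compatible, and otherwise its coefficient is the density of the evidence. An outward pass of products and sums gives the marginals.

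The orders in $\varepsilon$ are exact, and the coefficients undergo only addition, multiplication and division of nonnegative numbers. Each rounding changes the logarithm of a nonzero result by $O(2^{-b'})$. Messages that are multiplied on the inward pass come from disjoint subtrees, so the logarithmic error of each conditional table is $N^{O(1)}2^{-b'}$. On the outward pass these errors add along a path. The relative error of every result is therefore $N^{O(1)}2^{-b'}$.

Before the outward pass we replace conditional probabilities below $2^{-2^{b'}}$ by zero. This changes each marginal by at most $N^{O(1)}2^{-2^{b'}}$, and it leaves exponents of $O(b')$ bits in that pass.

The exponents on the inward pass need more care, since that of $f_K(j)$ may have as many as $\ell_K=w^{O(1)}|K|L$ bits. Evaluating all the $f_K(j)$ costs only $w^{O(1)}\tilde O(N(L+b))$, but we cannot afford to copy long exponents into every table. We give two remedies. Running them in alternation until one finishes gives the minimum in Theorem 1.

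The first is to rearrange the discrete junction tree as in Section 5.1. Each table then has at most $q^3$ entries. An exponent at $t$ has $O(\log(NL)+\sum\ell_K)$ bits, the sum being over the blocks assigned in the subtree of $t$. Each block occurs in $O(\log N)$ of these sums. The cost is thus $q^3w^{O(1)}\tilde O(N(L+b))$.

The second keeps the tree and caps the numbers $Q_K(j)$. We begin by finding an integer $Q'$ with $Q_{\min}\le Q'\le Q_{\min}+N$. For $k=1,2,4,\dots$, minimize over compatible configurations the sum of the pairs

$$\bigl(r_K(j),\ \min\{\lceil Q_K(j)\rceil,2^k\}\bigr)$$

in lexicographic order. This takes one inward pass. Stop when the second coordinate of the minimum is below $2^k$, and call it $Q'$. No term of the minimizer is then capped, so $Q'$ is as required. The search ends with $k=O(\lambda+\log N)$.

The bit lengths of $p(i)$ and $P(i)$ provide an integer $Z=w^{O(1)}NL$ such that all compatible $i$ satisfy

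$$\bigl|\log\{p(i)f(i)\}+Q(i)/2\bigr|+\log|\mathcal I_\Delta|\le Z.$$

Replace each $Q_K(j)$ by its minimum with $\bar Q=Q'+4Z+2^{b'+2}$. Both before and after this change, the retained configurations affected have total unnormalized mass at most $\exp(Z-\bar Q/2)$. The unaffected ones have mass at least $\exp(-Z-Q_{\min}/2)$. The ratio of these bounds is at most $\exp(-2^{b'+1})$, so the change is within the permitted errors. All exponents now have $O(\lambda+b')$ bits, and propagation costs $\tilde O(N(L+b+\lambda))$. This proves part (b).

### 6.3 Weak marginals

Apply parts (a) and (b) with $b'$ in place of $b$. For $v\in K$, let $p_j$, $\mu_j$ and $\sigma_j^2$ be the weights, means and variances of its mixture components. All $|\mu_j|$ and $\sigma_j^2$ are at most $2^{w^{O(1)}NL}$, by Lemma 1(b). The underflow terms $2^{-2^{b'}}$ in the weights therefore contribute at most $2^{-2^b}$ to the expressions below. The bound for $\mu=\sum p_j\mu_j$ follows from $\sum p_j|\mu_j|\le|\mu|+\sigma$.

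The variance involves differences of means, which may be much smaller than the means themselves. Choose $j_0\in\mathcal I_{\Delta_K}$ with the largest computed weight, so that $p_{j_0}\ge1/(2q)$. For each $j$, concatenate $x_t(j)$, $x_t(j_0)$ and their difference. This vector satisfies a linear recursion of the kind used in Section 6.1, on the same tree. Lemma 2 therefore gives $\delta_j=\mu_j-\mu_{j_0}$ to $b'$ bits, for all $v\in K$, within the same cost.

We evaluate

$$\sigma^2=\sum_jp_j(\sigma_j^2+\delta_j^2)-\Bigl(\sum_jp_j\delta_j\Bigr)^2 .$$

Since $\delta_{j_0}=0$, the Cauchy–Schwarz inequality gives $(\sum p_j|\delta_j|)^2\le(1-p_{j_0})\sum p_j\delta_j^2$. Hence the first sum is at most $2q\sigma^2$, and the error apart from underflow is $q^{O(1)}2^{-b'}\sigma^2$. As $q\le N$, this completes the proof of Theorem 1.

## 7 Incorporating and retracting evidence

We turn to Theorem 2. Take $K=\Gamma$, rearrange the given junction tree without merging cliques, assign rows to home cliques, and run COLLECT once.

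A new observation may change every vector $x_t$ of Section 6.1. We therefore let each node represent only the information coming from outside its subtree. This stays fixed while the walk remains in the subtree, but its recursion is no longer linear.

### 7.1 Messages from outside

Let $\Theta_t$ be the potential of the rows assigned outside the subtree of $t$, with all variables eliminated that occur in no bag of that subtree. It is indexed by $\{0\}\cup S_t$ and is zero at the root.

For a child $c$ of $t$, put $\Psi_c=\Phi_t-\Lambda_c$. By (10), this involves only the rows at $t$ and the messages from the other children. Then $\Theta_c$ is the marginal of $\Theta_t+\Psi_c$ with head $W_t\setminus S_c$.

Define $\tilde\Theta_c$ by the same recursion with $[\Psi_c]$ in place of $\Psi_c$, and with no other truncation. By Lemma 1(c) and induction, $\tilde\Theta_t=\Theta_t+O(\tau)$. Thus

$$\Xi_t=\tilde\Theta_t+[\Phi_t]$$

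differs by $O(\tau)$ from the potential of all rows with all variables outside $W_t$ eliminated. Applying (5) to $\Xi_t$ with head $W_t$ gives, up to $O(\tau)$, the perturbed posterior covariance and mean on $W_t$, and $\min F$. Each of these numbers is, up to sign, a minor of $\Xi_t$ divided by $\det(\Xi_t)_{W_tW_t}$.

### 7.2 Linearization

We make the recursion linear by passing to minors, as in the compound matrix method (Ng and Reid 1979). Let $\langle X\rangle$ list all minors of $X$, including the empty minor $1$. Two facts are needed.

- A minor of $X+\Psi$ is a signed sum of products of a minor of $X$ and the complementary minor of $\Psi$.
- A minor of a Schur complement, multiplied by the determinant of the eliminated block, is up to sign a minor of the original matrix.

With $H=W_t\setminus S_c$, these give

$$\det\bigl(\tilde\Theta_t+[\Psi_c]\bigr)_{HH}\ \langle\tilde\Theta_c\rangle=M_c(\tau)\langle\tilde\Theta_t\rangle,\qquad \langle\Xi_t\rangle=M_t'(\tau)\langle\tilde\Theta_t\rangle. \tag{12}$$

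The nonzero entries of $M_c$ and $M'_t$ are signed minors of $[\Psi_c]$ and $[\Phi_t]$, respectively.

Multiply each of $M_c$ and $M'_t$ by $\tau^{6w+2}$ and by a positive integer that clears denominators. The entries become integer polynomials of degree at most $6w+2$, with coefficients of $w^{O(1)}n_tL$ bits. Using the scaled matrices, define

$$z_{\mathrm{root}}=\langle0\rangle,\qquad z_c=M_cz_t,\qquad z_t'=M_t'z_t .$$

By (12), $z'_t$ is a nonzero multiple of $\langle\Xi_t\rangle$.

These vectors have at most $4^{3w+1}$ entries, each an integer polynomial of degree $O(w\log N)$. Listing their coefficients gives an instance of Lemma 2 with

$$d=2^{O(w)}\log N,\qquad D=O(\log N),$$

in which $z'_t$ belongs to an extra child of $t$. To every child of $t$ we assign the bit bound $w^{O(1)}n_tL$, and to the root the same bound as to its children.

Lemma 2 gives all coefficients of $z_t'$ to $b'$ bits, and in particular identifies those that vanish. Consider a ratio of two of its entries, and suppose that the lowest nonzero coefficient of the denominator is that of $\tau^k$. The ratio has a finite limit precisely when the numerator has no lower term. The limit is then the quotient of the two coefficients of $\tau^k$. By Sections 4.1 and 7.1, this decides compatibility and gives $Q$ and the posterior moments on $W_t$ to $b$ bits.

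To find $r$ and $P$, expand $\det J_{KK}$ by eliminating first the subtrees hanging off the path from the root to $t$, then the heads in (12) along the path, and finally $W_t$. Take the entry of $z'_t$ corresponding to $\det(\Xi_t)_{W_tW_t}$, which already includes the determinants of those heads. Multiply it by $e_c$ for each hanging subtree, and divide it by the scaling factors and by the weights of the rows on the path. By Lemma 1(c), the result is $(1+O(\tau))\det\Omega$. Its lowest term, which gives $r$ and $P$ through (4), is a product of $O(w\log N)$ monomials and their inverses. Each coefficient is rounded to $b'$ bits when it is formed, so the product is accurate to $b$ bits.

### 7.3 Following the walk

When the walk is at $t$, call the path from the root to $t$ *active*. We maintain two things:

- for each node $c$ off the active path, the current $[\Lambda_c]$ and the lowest term of $e_c$;
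- for each node $c$ on it, a node of Lemma 2 representing the current $z_c$.

Changing the rows at $t$ affects none of these. To report the new posterior, we attach a fresh node for $z'_t$, use it as in Section 7.2, and discard it.

When the walk moves, we treat the nodes leaving the active path from the bottom up. For each, we discard its node of Lemma 2 and repeat its step of COLLECT. We then treat the nodes joining the path from the top down, attaching a fresh node of Lemma 2 for each. The messages needed for $[\Psi_c]$ come from nodes off the new path and are therefore current.

A node leaves the active path only when the walk steps from its piece onto one of at most two outside neighbours. So it leaves at most $2s$ times and joins at most $2s+1$ times. It is the current clique at most $s$ times.

By Section 5.2 and Lemma 2, each such event at $c$ is charged at most $2^{O(w)}\tilde O(b+n_gL)$ operations, where $g=(c^-)^-$. This includes all requests that the attached node will ever send. Each node occurs as $g$ for a bounded number of nodes $c$. Hence (9) bounds the total by $2^{O(w)}s\,\tilde O(N(L+b))$, which proves Theorem 2.

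**Example 3** Consider a linear Gaussian state space model with states $X_k$ and observations $O_k$ of fixed dimension, for $k\le n$. The parameters may vary with time, and the noise may be singular. Take the cliques $\{X_{k-1},X_k,O_k\}$, visit them in order, and enter $O_k$ at step $k$. This is a walk of multiplicity one.

For $L$-bit regression parameters and observations, every filtered mean and covariance is thus delivered on line to $b$ bits, at an amortized cost of $\tilde O(L+b)$ per step. No stability, observability or conditioning assumption is involved. $\square$

**Example 4** In a Gaussian network with compatible evidence, traverse the junction tree depth first. On first reaching each clique, retract and restore in turn every observation whose home it is. The multiplicity is $O(w)$.

This gives the mean and variance of each observed variable given all the other observations, to $b$ bits, at total cost $2^{O(w)}\tilde O(N(L+b))$. It is a Gaussian counterpart of the fast retraction of Cowell and Dawid (1992). It also identifies exactly the observations that are determined by the others. $\square$

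We do not know whether the factor $2^{O(w)}$ in Theorem 2 can be made polynomial, or whether nearly linear time is possible when the changes occur at cliques in an arbitrary order.
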